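\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Rext}{\overline{\mathbb R}}
\newcommand{\G}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Opt}{\mathsf{OptCost}}
\newcommand{\LimCost}{\mathsf{LimCost}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\App}{\mathit{App}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Short Proofs for Robust Priced Timed Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust priced timed game, a controller tries to reach a target cheaply while its opponent may shift each of its delays by up to $\delta$. Guha, Krishna, Manasa and Trivedi proved two theorems about turn-based games of this kind under the excess semantics. First, the limit-strategy problem is undecidable with $5$ clocks and prices in $\{0,1\}$. Second, with one bounded clock, a fixed $\delta$ and no cycle of negative cost, the optimal cost is computable and there are almost optimal memoryless strategies with finitely many pieces. We give short proofs of both. For the first, we encode Post's correspondence problem in a sequence of delays. For the second, we show that the perturbation itself bounds the number of affine pieces of the optimal cost, which Fourier--Motzkin elimination then computes from rational data. The hypothesis on cycles turns out to be needed only for the strategies.
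\end{abstract}

\section{Introduction}

Priced timed games model the synthesis of real-time controllers that must reach a goal at low cost in a hostile environment. Their optimal reachability problem is undecidable~\cite{BBR05,BBM06}, even with two clocks~\cite{GOVW}. With one clock the optimal cost is computable. This was shown for non-negative prices by Bouyer, Larsen, Markey and Rasmussen~\cite{BLMR06}, and for arbitrary prices by Monmege, Parreaux and Reynier~\cite{MPR25}.

These results assume that the controller can realize its delays exactly. Bouyer, Markey and Sankur~\cite{BMS12,BMS13} dropped this assumption by letting the opponent alter each delay by at most $\delta$. Under their \emph{excess} semantics, they proved that the limit-strategy problem, in which $\delta$ tends to $0$, is undecidable with $10$ clocks. Guha, Krishna, Manasa and Trivedi~\cite{GKMT15} lowered this number to $5$. They also solved turn-based one-clock games with non-negative cycles for a fixed $\delta$. More recently the robust value problem, in which $\delta$ is to be chosen rather than given, was solved for divergent games~\cite{MPR24} and for one-clock games~\cite{BGP26}. We know of no proof of the two theorems of~\cite{GKMT15} other than the original one. In this paper we reprove both.

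The undecidability proof in~\cite{GKMT15} simulates a two-counter machine. It needs modules for the instructions, for preventing perturbations and for restoring clock values, and an estimate of the accumulated error. We start from Post's correspondence problem and store numbers as gaps between successive resets. There is then no zero test, nothing has to be restored, and errors do not accumulate. We keep two earlier ideas: a linear relation is checked through the cost~\cite{BBR05,BBM06}, and the opponent announces a choice by a perturbation, which is detected by comparing two clocks~\cite{BMS13,GKMT15}.

The decidability proof in~\cite{GKMT15} transforms the game three times, introducing dwell times, then fractional resets, then an unfolding of the resets. It then adapts the recursion of~\cite{BLMR06} on the cheapest location. We need none of these steps, because a fixed perturbation makes the game easier than the exact one. On a short interval of clock values, the best cost obtainable with a controller transition is determined by one constant and by the optimal cost $2\delta$ time units later. This bounds the number of affine pieces in advance, so the optimal cost can be written as a formula of linear arithmetic. The argument uses no theorem about timed games, and it computes the optimal cost even when there are negative cycles.

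\section{Preliminaries}

Let $\Rext=\R\cup\{-\infty,+\infty\}$. A function from an interval to $\Rext$ is \emph{piecewise affine} if its domain splits into finitely many intervals, possibly points, on each of which it is affine or constantly $\pm\infty$. A \emph{linear formula} is built from linear inequalities using Boolean connectives and quantifiers over $\R$. We use two classical facts.

\begin{fact}[Fourier--Motzkin elimination; see~\cite{FR75,vdD98}]\label{fact:qe}
Every linear formula is equivalent to a quantifier-free one, which is computable if the coefficients are rational.
\end{fact}

Thus a linear formula in one free variable defines a finite union of intervals. Likewise, if the relation $t<\varphi(x)$ is defined by a linear formula, then $\varphi$ is piecewise affine, and its pieces can be read off the quantifier-free form.

\begin{fact}[Post~\cite{Post46}]\label{fact:pcp}
Given finitely many pairs $(u_i,v_i)$ of words over $\{1,2\}$, it is undecidable whether they have a \emph{solution}, that is, a sequence $i_1,\dots,i_n$ with $n\ge1$ and $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$.
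\end{fact}

\begin{definition}[Robust priced timed games]
An RPTG $\G$ has a finite set of clocks and a finite set $L$ of locations, partitioned into controller locations $L_1$, perturbator locations $L_2$ and targets. Each $\ell\in L_1\cup L_2$ has a price $\eta(\ell)\in\mathbb Z$. Each target has a \emph{final cost}, a function from clock valuations to $\Rext$. There is a finite set $X$ of transitions $e=(\ell,g_e,r,\ell')$, where $\ell$ is not a target, $r$ is a set of clocks, and the guard $g_e$ is a conjunction of comparisons of clocks with integers. If $L_2=\emptyset$, then $\G$ is a \emph{robust priced timed automaton} (RPTA).
\end{definition}

In one-clock games the final costs are piecewise affine and, as in~\cite{GKMT15}, the clock is bounded: every guard is an interval contained in $[0,M]$, for some integer $M$.

\section{Robust Semantics}

A \emph{state} is a pair $(\ell,\nu)$ of a location and a clock valuation. The informal description in~\cite{GKMT15} requires all delays to be at least $\delta$, whereas the constructions there restrict only the controller. To cover both readings we let $\mu\in\{0,\delta\}$ be the least delay allowed to the perturbator.

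\begin{definition}[Excess semantics]
Let $\delta>0$. A \emph{move} from $(\ell,\nu)$ along $e=(\ell,g_e,r,\ell')$ is made as follows.
\begin{itemize}
\item If $\ell\in L_1$, the controller proposes $e$ and a delay $t\ge\delta$ such that $\nu+t$ satisfies $g_e$. The perturbator then picks the actual delay $t'\in[t-\delta,t+\delta]$.
\item If $\ell\in L_2$, the perturbator picks $e$ and a delay $t'\ge\mu$ such that $\nu+t'$ satisfies $g_e$.
\end{itemize}
The move costs $\eta(\ell)\,t'$ and leads to $(\ell',(\nu+t')[r:=0])$.
\end{definition}

A \emph{path} is a sequence of consecutive moves, and a \emph{play} is a maximal path. A play that ends in a target costs the sum of the costs of its moves plus the final cost. Every other play costs $+\infty$. A state is \emph{terminal} if no move leaves it. We give terminal states outside the targets the final cost $+\infty$.

A controller \emph{strategy} $\sigma$ assigns a proposal to each finite path ending in a non-terminal controller state; an illegal proposal ends the game at cost $+\infty$. Let $\Cost^\delta(s,\sigma)$ be the supremum of the costs of the plays from $s$ that follow $\sigma$, and put
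\[
\Opt^\delta(s)=\inf_\sigma\Cost^\delta(s,\sigma),\qquad
\LimCost(s,\sigma)=\lim_{\delta\to0}\Cost^\delta(s,\sigma).
\]
The \emph{limit-strategy upper-bound problem} takes $\G$, a state $s=(\ell,\mathbf 0)$ and a rational $K$, and asks whether $\LimCost(s,\sigma)\le K$ for some $\sigma$.

With one clock, the states are the pairs $(\ell,x)$ with $x\in[0,M+\delta]$. Following~\cite{BLMR06,GKMT15}, a strategy $\sigma$ is \emph{$(\epsilon,N)$-acceptable} if:
\begin{enumerate}
\item it is memoryless, that is, it depends only on the current state;
\item $\Cost^\delta(s,\sigma)\le\Opt^\delta(s)+\epsilon$ for every state $s$;
\item $[0,1]$ splits into $N$ intervals such that, at each location and on each integer translate of each interval, $\Cost^\delta(\cdot,\sigma)$ is affine or constantly infinite, and $\sigma$ gives a constant instruction.
\end{enumerate}
An \emph{instruction} is either ``take $e$ when the clock reads $\theta$'' or ``take $e$ after the least delay $\delta$''. We use a weak inequality in (2) so as to include infinite values. Halving $\epsilon$ makes it strict at all finite values.

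We say that $\G$ has \emph{non-negative cycles} if every path from a state back to the same state has non-negative cost. This follows from the standing assumption of~\cite{GKMT15} that every traversal of a cycle has non-negative cost. The results to be proved are Theorems~7 and~8 of that paper, the second without the assumption on cycles in part~(a).

\begin{theorem}\label{thm:undec}
The limit-strategy upper-bound problem is undecidable, even for RPTAs that have $5$ clocks, prices in $\{0,1\}$ and final cost $0$ at every target.
\end{theorem}

\begin{theorem}\label{thm:dec}
Let $\G$ be an RPTG with one bounded clock and piecewise affine final costs, and let $\delta>0$.
\begin{enumerate}
\item[(a)] For every location $\ell$, the function $\Opt^\delta(\ell,\cdot)$ is piecewise affine.
\item[(b)] If $\G$ has non-negative cycles, then for every $\epsilon>0$ the controller has an $(\epsilon,N)$-acceptable strategy for some $N$.
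\end{enumerate}
These functions and strategies are computable when $\delta$, $\epsilon$ and the final costs are given by rational numbers.
\end{theorem}

\section{Undecidability with 5 clocks}

Fix an instance $(u_i,v_i)$ of Post's problem, and assume $\delta\le1/3$ throughout this section. We encode a word $w=a_1\cdots a_n$ over $\{1,2\}$ in the usual positional way, by
\[
\code{w}=3+(0.a_n\cdots a_1)_3\in[3,4).
\]
No digit is $0$, so the encoding is injective. It satisfies $\code{wu}=\code u+3^{-|u|}(\code w-3)$.

The controller will produce numbers $d_1,d_2,\dots$, one per round. In round $j$ it \emph{claims} that one of the following expressions vanishes:
\[
\Init=d_j-3,\qquad \App_u=3^{|u|}(d_j-\code u)-(d_{j-2}-3),\qquad \Eq=d_{j-1}-d_{j-2}.
\]
All three are affine with integer coefficients. The claims must come in an order of the form
\begin{equation}\label{eq:claims}
\Init,\ \Init,\ \App_{u_{i_1}},\ \App_{v_{i_1}},\ \dots,\ \App_{u_{i_n}},\ \App_{v_{i_n}},\ \Eq\qquad(n\ge1).
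\end{equation}
The claims before $\Eq$ say that $d_{2m+1}=\code{u_{i_1}\cdots u_{i_m}}$ and $d_{2m+2}=\code{v_{i_1}\cdots v_{i_m}}$ for $0\le m\le n$. So the claims can all hold if and only if $i_1,\dots,i_n$ is a solution, and in that case they hold with all $d_j$ in $[3,4]$.

\subsection{Round module}

The sequences~\eqref{eq:claims} label the paths from the first node to the last node of a finite graph, which has two nodes for $\Init$, two for each pair $(u_i,v_i)$ and one for $\Eq$. Our RPTA has the clocks $x_0,x_1,x_2,x_3,y$, where indices of clocks are read modulo $4$. For each node and each residue of $j$ modulo $4$, it has a copy of the module in Figure~\ref{fig:round}. The exit ``next'' stands for one transition to each module given by a successor node and the residue $j+1$. After $\Eq$ it leads to the target instead. The initial state $s$ is at location $A$ of the first node, with $j=1$ and all clocks $0$.

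\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,semithick,font=\small,
 loc/.style={draw,circle,minimum size=7mm},
 box/.style={draw,dashed,rounded corners}]
\node[loc] (A) at (0,0) {$A$};
\node[loc] (B) at (3.5,0) {$B$};
\node[loc] (C) at (6,0) {$C$};
\node[box] (N) at (11,0) {next};
\node[box] (P) at (11,1.9) {$\Test(E)$};
\node[box] (Q) at (11,-1.9) {$\Test(-E)$};
\draw (-1,0) -- (A);
\draw (A) -- node[above]{$3\le x_{j-1}\le4$} node[below]{$x_j:=0$} (B);
\draw (B) -- node[above]{$x_j=1$} node[below]{$y:=0$} (C);
\draw (C) -- node[above,pos=0.66]{$x_j=2,\ y=1$} (N);
\draw (C) -- node[above,sloped]{$x_j=2,\ y<1$} (P);
\draw (C) -- node[below,sloped]{$x_j=2,\ y>1$} (Q);
\end{tikzpicture}
\caption{The module for round $j$ with claim $E$. Its three locations have price $0$.}
\label{fig:round}
\end{figure}

Let $\tau_0=0$, let $\tau_j$ be the actual time at which $A\to B$ is taken in round $j$, and define $d_j=\tau_j-\tau_{j-1}$. The controller can propose any value in $[3,4]$ for $d_j$, and the actual value is within $\delta$ of the proposal. From time $\tau_j$ until the next round, $x_i$ shows the time elapsed since $\tau_i$, for $\max(0,j-3)\le i\le j$.

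If $B\to C$ is perturbed by $\varepsilon$, then $y=1-\varepsilon$ at the moment when $x_j=2$. So the play must go to ``next'' if $\varepsilon=0$, to $\Test(E)$ if $\varepsilon>0$, and to $\Test(-E)$ if $\varepsilon<0$. Every delay that meets a guard of the module is at least $1-\delta\ge\delta$, and is therefore legal.

\subsection{Test module}

Each expression $F=\pm E$ is an integer plus a sum of $r\ge1$ terms $\pm d_i$, with repetitions allowed. There are finitely many such $F$. We can therefore fix one integer $K>0$ so large that each of them can be written as
\begin{equation}\label{eq:sum}
K+F=\sum_{m=1}^r(\tau_{a_m}-\tau_{b_m}+q_m),
\end{equation}
where the $q_m\ge6$ are integers and $a_m,b_m$ are adjacent indices between $\max(0,j-3)$ and $j$. Put $p_1=20$ and $p_{m+1}=p_m+q_m+20$. The module $\Test(F)$ is a chain of $r$ stages followed by the target. It resets no clock, and its $m$th stage is
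\[
(\text{price }0)\xrightarrow{\ x_{b_m}=p_m\ }(\text{price }1)\xrightarrow{\ x_{a_m}=p_m+q_m\ }\cdots
\]

\begin{lemma}\label{lem:test}
At each location of $\Test(F)$ the controller has exactly one legal proposal. The cost of traversing the module is within $2r\delta$ of $K+F$, and equals $K+F$ if none of its transitions is perturbed.
\end{lemma}

\begin{proof}
The guards of stage $m$ hold exactly at the times $\tau_{b_m}+p_m$ and $\tau_{a_m}+p_m+q_m$, whatever perturbations occur in the module. The guard for entering the module holds at time $\tau_j+2$. Since $d_i\le13/3$, adjacent $\tau_i$ differ by less than $5$, and any two of those involved differ by at most $13$. So each of these scheduled times exceeds the previous one by at least $1$. Each transition is actually taken within $\delta$ of its scheduled time, so the next delay is at least $1-\delta\ge\delta$. The cost of stage $m$ is the time between its two transitions, which is the $m$th term of~\eqref{eq:sum} up to their two perturbations.
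\end{proof}

\subsection{Complete Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
For $\delta\le1/3$ the legality of a proposal does not depend on $\delta$. So $\Cost^\delta(s,\sigma)$ is monotone in $\delta$, and its limit exists. By Fact~\ref{fact:pcp}, it suffices to show that the instance has a solution if and only if $\LimCost(s,\sigma)\le K$ for some $\sigma$.

Given a solution, let $\sigma$ follow its sequence~\eqref{eq:claims} and propose values $d_j\in[3,4]$ that satisfy all the claims. A play then either completes the last round at cost $0$ or enters some $\Test(F)$. In the second case each $d_i$ is within $\delta$ of its proposed value, so $|F|\le r\delta$, and the cost is at most $K+3r\delta$ by Lemma~\ref{lem:test}. Hence $\LimCost(s,\sigma)\le K$.

Now suppose there is no solution. Take any $\sigma$ and consider its unperturbed play, which does not depend on $\delta$ and enters no test. If this play misses the target, then $\LimCost(s,\sigma)=+\infty$. Otherwise it runs through a sequence~\eqref{eq:claims}, and the claim of some round has a value $\alpha\ne0$. Let the perturbator alter only $B\to C$ in that round, by $\delta$ times the sign of $\alpha$. The play enters a test with $F=|\alpha|$. By Lemma~\ref{lem:test}, $\Cost^\delta(s,\sigma)\ge K+|\alpha|$ for every $\delta\le 1/3$, and so $\LimCost(s,\sigma)>K$.
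\end{proof}

\section{Decidability of One-clock RPTG}

Fix $\G$ and $\delta$ as in Theorem~\ref{thm:dec}, and write $V=\Opt^\delta$. We characterize $V$ as a greatest fixed point (Section~\ref{sec:bellman}), bound its number of pieces (Section~\ref{sec:pieces}), compute it (Section~\ref{sec:compute}), and extract strategies (Section~\ref{sec:strat}). The first three steps assume nothing about cycles. For use in the last step, we carry them out with a \emph{toll} $\gamma\ge0$ added to the cost of every move. The original game has $\gamma=0$.

\subsection{The optimality equation}\label{sec:bellman}

For a transition $e$ from $\ell$ to $\ell'$, let $e(z)$ be the state reached by taking $e$ at clock value $z$. This is $(\ell',0)$ if $e$ resets the clock, and $(\ell',z)$ otherwise. For a function $W$ from states to $\Rext$, put
\[
h_e(z)=\gamma+\eta(\ell)z+W(e(z)),\qquad H_e(y)=\sup_{|z-y|\le\delta}h_e(z)\quad(\delta\le y\le M).
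\]
Let $\B W$ be the final cost at terminal states. At the other states let
\[
\B W(\ell,x)=-\eta(\ell)x+
\begin{cases}
\inf\{H_e(y): e\text{ leaves }\ell,\ y\in g_e,\ y\ge x+\delta\}&\text{if }\ell\in L_1,\\
\sup\{h_e(z): e\text{ leaves }\ell,\ z\in g_e,\ z\ge x+\mu\}&\text{if }\ell\in L_2.
\end{cases}
\]
The next lemma is familiar for unperturbed games~\cite{BCFL04,MPR25}.

\begin{lemma}\label{lem:gfp}
We have $V=\B V$. If $W\le\B W$, then $W\le V$.
\end{lemma}

\begin{proof}
A strategy from a non-terminal state consists of a first proposal, if the state is the controller's, and a continuation strategy for each possible first move. The continuations can be chosen independently, each as close to optimal as we wish. This gives $V=\B V$.

Let $W\le\B W$, let $c<W(s)$ be real, and fix a controller strategy. Consider the condition that the cost so far, plus $W$ at the current state, exceeds $c$. It holds at $s$. Whenever it holds, it also holds with $\B W$ in place of $W$. So, by the definition of $\B$, the perturbator can preserve it through the next move, whatever the controller proposes. The resulting play either costs $+\infty$ or ends in a target, where the final cost is $\B W\ge W$. In both cases it costs more than $c$. Hence $V(s)\ge c$.
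\end{proof}

\subsection{Bounding the number of pieces}\label{sec:pieces}

Let $P$ be the finite set consisting of $0$, $M$, the endpoints of the guards and the endpoints of the pieces of the final costs. A \emph{cell} is a point of $P+\delta\mathbb Z$, or an open interval between two consecutive such points. The interval $[0,M+\delta]$ and the guards are finite unions of cells. If $C$ is a cell, then $C+\delta$ is a cell lying entirely to its right. It follows that whether $(\ell,x)$ is terminal depends only on $\ell$ and the cell of $x$.

The next lemma is the key step. Its proof cuts a sliding window at a fixed point, as is done in the maximum filters of van Herk~\cite{vH92} and of Gil and Werman~\cite{GW93}.

\begin{lemma}\label{lem:window}
Let $D\subseteq[\delta,M]$ be a cell, and let $h:[0,M+\delta]\to\Rext$ be any function. For $y\in D$ put
\[
H(y)=\sup_{|z-y|\le\delta}h(z),\qquad H^+(y)=\sup\{h(z):z\in D+\delta,\ z\le y+\delta\}.
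\]
Then for all $u,\theta\in D$,
\begin{align}
H(\max(u,\theta))&\le\max\bigl(H(\theta),H^+(u)\bigr),\label{eq:threshold}\\
\inf\{H(y):y\in D,\ y\ge u\}&=\max\bigl(\inf\nolimits_D H,\ H^+(u)\bigr).\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
The window $[y-\delta,y+\delta]$ begins in $D-\delta$ and ends in $D+\delta$. As $y$ increases in $D$, the part of the window inside $D+\delta$ grows, and the part to the left of $D+\delta$ shrinks. So $H=\max(H^-,H^+)$, where $H^+$ is non-decreasing and $H^-$, the supremum over the left part, is non-increasing.

For $y=\max(u,\theta)$ we have $H^-(y)\le H^-(\theta)$ and $H^+(y)=\max(H^+(u),H^+(\theta))$. This proves~\eqref{eq:threshold}. Taking the infimum over $\theta$ gives ``$\le$'' in~\eqref{eq:window}. Conversely, every $y\ge u$ in $D$ satisfies $H(y)\ge\inf_DH$ and $H(y)\ge H^+(y)\ge H^+(u)$.
\end{proof}

Let $\Sigma$ be the finite set consisting of $0$, the numbers $-\eta(\ell)$ and the slopes of the final costs. A function on a cell is \emph{$k$-simple} if it is constantly $+\infty$, constantly $-\infty$, or real-valued and continuous with at most $k$ affine pieces, all with slopes in $\Sigma$. A \emph{block} is a pair $(\ell,C)$ of a location and a cell $C\subseteq[0,M+\delta]$, viewed as a set of states.

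\begin{lemma}\label{lem:pieces}
On every block, $V$ is $k$-simple for $k=(1+9|X|^3)^b$, where $b$ is the number of blocks.
\end{lemma}

\begin{proof}
Call a block \emph{trivial} if its states are terminal or if $V=+\infty$ throughout it. On a trivial block $V$ is $1$-simple.

Let $(\ell,C)$ be non-trivial, and define $h_e$ using $W=V$. Let $D$ be the earliest cell in which the owner of $\ell$ can schedule a transition: $D=C+\delta$ if $\ell\in L_1$, and $D=C+\mu$ if $\ell\in L_2$. Let $Y$ be the set of transitions leaving $\ell$ whose guard contains $D$. The options in cells to the right of $D$ are the same for all $x\in C$, so they contribute only a constant $c\in\Rext$ to the equation $V=\B V$. For the controller's options in $D$ we apply~\eqref{eq:window} with $u=x+\delta$. We obtain constants $c_e\in\Rext$ such that, for all $x\in C$,
\begin{equation}\label{eq:local}
V(\ell,x)+\eta(\ell)x=
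\begin{cases}
\min\bigl(c,\ \min_{e\in Y}\max(c_e,S_e(x))\bigr)&\text{if }\ell\in L_1,\\
\max\bigl(c,\ \max_{e\in Y}S_e(x)\bigr)&\text{if }\ell\in L_2,
\end{cases}
\end{equation}
where
\[
S_e(x)=
\begin{cases}
\sup\{h_e(z):z\in C+\lambda,\ z\le x+\lambda\}\ \text{ with }\lambda=2\delta&\text{if }\ell\in L_1,\\
\sup\{h_e(z):z\in C+\lambda,\ z\ge x+\lambda\}\ \text{ with }\lambda=\mu&\text{if }\ell\in L_2.
\end{cases}
\]
The values of the constants will not matter.

Say that the non-trivial block $(\ell,C)$ \emph{depends on} $(\ell',C+\lambda)$ if some $e\in Y$ leads to $\ell'$ without a reset. This relation is acyclic. Indeed, a cycle would have $\lambda=0$ at every step, so $\mu=0$ and all its locations would belong to the perturbator. From any $x\in C$ the perturbator could follow the cycle forever with zero delays. Then $V=+\infty$ on its blocks, and they would be trivial.

By induction along this relation, it suffices to show the following: if $V$ is $m$-simple, with $m\ge1$, on the blocks on which $(\ell,C)$ depends, then $V$ is $9|X|^3m$-simple on $(\ell,C)$.

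On $C+\lambda$, each $h_e$ with $e\in Y$ is either constantly infinite, or continuous with at most $m$ pieces and slopes in $\Sigma+\eta(\ell)$. This includes the resetting transitions, for which $V(e(z))$ is constant. So $S_e$ is constantly infinite or continuous, and the same then holds for~\eqref{eq:local}. While $x+\lambda$ stays in one piece of $h_e$, the function $S_e(x)$ is the maximum of a constant and $h_e(x+\lambda)$. Thus $C$ splits into at most $|X|m$ intervals, on each of which~\eqref{eq:local} combines at most $3|X|$ functions by minima and maxima. Each of these functions is constant, or affine with slope in $\Sigma+\eta(\ell)$. Two distinct lines cross at most once, so each interval yields at most $(3|X|)^2$ pieces. After subtracting $\eta(\ell)x$, all slopes lie in $\Sigma$.
\end{proof}

\subsection{Computing the optimal cost}\label{sec:compute}

\begin{proof}[Proof of Theorem~\ref{thm:dec}(a)]
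Let $\mathcal W$ be the set of functions that are $k$-simple on every block, with $k$ as in Lemma~\ref{lem:pieces}. By Lemmas~\ref{lem:gfp} and~\ref{lem:pieces},
\begin{equation}\label{eq:formula}
t<V(\ell,x)\iff\text{there is }W\in\mathcal W\text{ with }W\le\B W\text{ and }t<W(\ell,x).
\end{equation}
We check that the right-hand side is a linear formula. A member of $\mathcal W$ is specified by a discrete choice and a tuple of reals. The discrete choice assigns to each block $+\infty$, $-\infty$ or a list of at most $k$ slopes from $\Sigma$, so there are finitely many choices. The reals are the breakpoints and the intercepts. Once the discrete choice is fixed, the ordering of the breakpoints, continuity, and the relation $t<W(\ell,x)$ are linear formulas in these reals, $x$ and $t$. So is $t<\B W(\ell,x)$, since
\[
t<\sup\varphi\iff\exists z\ \ t<\varphi(z),\qquad
t<\inf\varphi\iff\exists t'>t\ \ \forall y\ \ t'<\varphi(y).
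\]
Finally, $W\le\B W$ says that $t<W(\ell,x)$ implies $t<\B W(\ell,x)$, for all $\ell$, $x$ and $t$. Now Fact~\ref{fact:qe}, applied to~\eqref{eq:formula}, gives the pieces of $V$, and does so effectively when the data are rational.
\end{proof}

\subsection{Computing almost optimal strategies}\label{sec:strat}

Assume now that $\G$ has non-negative cycles. From here on, $V$, $\B$ and the costs of moves refer to the game without toll.

Between two resets the clock never decreases, so at most $M+\delta$ time units elapse. Deleting the cycles from a finite path does not increase its cost. It leaves a path with no repeated state, and hence with at most $|L|$ resets. So there is a constant $Q>0$ such that every finite path costs at least $-Q$. We enlarge $Q$ so that every move costs at most $Q$ and every finite final cost is at least $-Q$. Then
\begin{equation}\label{eq:gap}
\text{every play costs either $-\infty$ or at least $-2Q$.}
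\end{equation}

A strategy that is greedy for $V$ might go round a cycle of cost zero forever. We use the standard remedy from shortest-path problems (see~\cite{Ber13}), which is to charge a small toll. Let $V_n$ be the optimal cost when the toll is $1/n$ and the final cost $-\infty$ is replaced by $-n$. Each $V_n$ is bounded below, and $V_n\ge V_{n+1}$. All these games have the same cells and the same set $\Sigma$. As in~\cite{MPR25}, a common Lipschitz constant lets us pass to the limit.

\begin{lemma}\label{lem:toll}
For every $\epsilon>0$ there is an $n$ such that $V_n\le\max(V+\epsilon,-1/\epsilon)$ at all states.
\end{lemma}

\begin{proof}
Let $W=\lim_nV_n$. By Lemma~\ref{lem:pieces}, on each block either all $V_n$ are $+\infty$, or they are eventually finite with the common Lipschitz constant $\max_{a\in\Sigma}|a|$. In the second case they converge uniformly on the block, to a finite function or to $-\infty$. So for every $\epsilon>0$ and all large $n$ we have $V_n\le\max(W+\epsilon,-1/\epsilon)$ at all states.

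It remains to show that $W\le V$. At non-terminal states the bound just obtained gives
\[
W\le V_n=1/n+\B V_n\le 1/n+\max(\B W+\epsilon,\ Q-1/\epsilon).
\]
Letting $n\to\infty$ and then $\epsilon\to0$, we get $W\le\B W$ there. At terminal states, $W$ and $\B W$ both equal the final cost. Hence $W\le V$ by Lemma~\ref{lem:gfp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}(b)]
We may assume $\epsilon<1/(2Q)$. Take $n$ from Lemma~\ref{lem:toll}, and define $h_e$ and $H_e$ using $\gamma=1/n$ and $W=V_n$.

\smallskip\noindent\emph{The strategy.}
For each controller transition $e$ and each cell $D\subseteq g_e\cap[\delta,M]$, choose $\theta_{e,D}\in D$ with $H_e(\theta_{e,D})\le\inf_DH_e+\gamma/2$. At a controller state $(\ell,x)$, consider the finitely many pairs $(e,D)$ such that $e$ leaves $\ell$ and $D$ has a point $\ge x+\delta$. Each gives a legal proposal, namely to take $e$ at the clock value $y=\max(x+\delta,\theta_{e,D})\in D$. It satisfies
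\[
H_e(y)\le\inf\{H_e(y'):y'\in D,\ y'\ge x+\delta\}+\gamma/2.
\]
If $x+\delta$ lies to the left of $D$, this is the choice of $\theta_{e,D}$. If $x+\delta\in D$, it follows from~\eqref{eq:threshold} and~\eqref{eq:window}. Let $\sigma$ make the proposal with the least $H_e(y)$, breaking ties by a fixed order on the pairs. This strategy is memoryless.

\smallskip\noindent\emph{Its cost.}
By the last inequality and the optimality equation for $V_n$, every move $s\to s'$ of cost $w$ that is compatible with $\sigma$, from a state of either player, satisfies
\begin{equation}\label{eq:descent}
w+V_n(s')\le V_n(s)-\gamma/2.
\end{equation}
Suppose $V_n(s)<+\infty$. Summing~\eqref{eq:descent} along a compatible path of $m$ moves from $s$ to $s_m$ shows that $V_n(s_m)$ is finite and that $m\gamma/2\le V_n(s)-V_n(s_m)+Q$. The finite values of $V_n$ are bounded, so $m\le m_0$ for some $m_0$ independent of $s$. Every compatible play from $s$ therefore ends within $m_0$ moves. It ends in a terminal state where $V_n$ is finite, which must be a target. The final cost there is at most $V_n$, so the same sum gives
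\[
\Cost^\delta(s,\sigma)\le V_n(s)\le\max(V(s)+\epsilon,\,-1/\epsilon).
\]
By~\eqref{eq:gap}, a cost of at most $-1/\epsilon$ is $-\infty$. Hence $\Cost^\delta(s,\sigma)\le V(s)+\epsilon$. If instead $V_n(s)=+\infty$, then $V(s)=+\infty$ by Lemma~\ref{lem:toll}, and $\Cost^\delta(s,\sigma)=V(s)$.

\smallskip\noindent\emph{Its pieces.}
The function $V_n$ is piecewise affine. So linear formulas in $x$ express which pair $(e,D)$ is chosen at $(\ell,x)$, and whether $x+\delta\le\theta_{e,D}$. These data determine the instruction. The relation $t<\Cost^\delta(s,\sigma)$ is also a linear formula: it says that $V_n(s)=+\infty$, or that some compatible play from $s$ with at most $m_0$ moves costs more than $t$. By Fact~\ref{fact:qe}, the instructions and the costs have finitely many pieces. Cut $[0,1]$ at $0$, at $1$ and at the fractional parts of all their endpoints, keeping each cut point as an interval of its own. If $N$ is the number of resulting intervals, then $\sigma$ is $(\epsilon,N)$-acceptable.

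For rational data, $V$ and the $V_n$ are computable by Section~\ref{sec:compute}. We can therefore find $n$, and then rational thresholds $\theta_{e,D}$, by search, testing each candidate with Fact~\ref{fact:qe}. So $\sigma$ is computable.
\end{proof}

\section{Conclusion and Future Work}

We have derived both theorems of~\cite{GKMT15} from Post's theorem and Fourier--Motzkin elimination alone. For one bounded clock and a fixed rational $\delta$, the optimal cost is computable with no restriction on cycles. We have not analysed the running time of this procedure, and we make no claim that it improves on the triply exponential estimate given for the algorithm of~\cite{GKMT15}. It would be interesting to find the constants in~\eqref{eq:local} by a direct algorithm. The number of cells grows like $1/\delta$, so the argument does not settle the limit-strategy problem for one clock.

\end{document}
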